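# Convexity-Adaptive High-Order Tensor Regularization with Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $p$th-order methods for composite problems whose smooth part has a Hölder continuous $p$th derivative and curvature at least $-\rho$, where $\rho\in[0,\infty]$. He, Jiang, Jiang, Zhang and Zhang (2025) gave an adaptive method for Lipschitz derivatives with complexity $\mathcal O(\epsilon^{-1/p})$ in the convex case and $\mathcal O(\epsilon^{-(p+1)/p})$ in the nonconvex case. We determine the optimal complexity for every $\rho$, and attain it with one method that is given no problem constant. For an $L$-Lipschitz $p$th derivative and initial gap $\Delta$, the method finds an $\epsilon$-stationary point in
$$\mathcal O\Big(N^{\frac{2p}{3p+1}}\min\{N,\ 1+\rho\Delta\epsilon^{-2}\}^{\frac{p+1}{3p+1}}\Big),\qquad N=\Delta L^{1/p}\epsilon^{-(p+1)/p},$$
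oracle calls, plus an additive logarithmic term. We prove a matching lower bound for randomized methods. The same method minimizes convex objectives at the optimal rate $\mathcal O(\epsilon^{-2/(3p+1)})$, and it finds second-order stationary points at the optimal rate even when a nonsmooth term is present. All results extend to an unknown Hölder exponent.

## 1 Introduction

### 1.1 Motivation

A tensor method minimizes a regularized Taylor polynomial at each iteration, and its speed depends on the regularization weight. The weight can be tuned by backtracking (Nesterov and Polyak, 2006) or by a ratio test (Cartis et al., 2011; Birgin et al., 2017). The history-aware method HAR of He et al. (2025) computes it from past local Lipschitz estimates.

Let $L$ be the Lipschitz constant of the $p$th derivative, $H_0$ an initial guess for it, and $H_{\max}=\max\{H_0,L\}$. For nonconvex objectives, Theorem 3.2 of He et al. bounds the number of iterations by
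$$\mathcal O\Big(\frac{\Delta}{H_0}\max\Big\{\Big(\frac{H_{\max}}{\epsilon_g}\Big)^{\frac{p+1}{p}},\Big(\frac{H_{\max}}{\epsilon_H}\Big)^{\frac{p+1}{p-1}}\Big\}\Big)\tag{1}$$
plus a logarithmic term. The second-order guarantee requires the nonsmooth term to vanish. For convex objectives their Theorem 3.1 gives $\mathcal O(\epsilon^{-1/p})$, and a separate accelerated method gives $\mathcal O(\epsilon^{-1/(p+1)})$. They leave Hölder smoothness and the optimal convex rate as open directions.

These bounds, like the optimal high-order bounds, treat convexity as either present or absent. Many objectives lie in between. For example, adding the penalty $\tau\sum_i(\langle a_i,x\rangle-b_i)_+^{p+1}$ to a weakly convex function makes $L$ grow linearly in $\tau$ but creates no new negative curvature. We ask how much a tensor method can gain from limited nonconvexity, and whether it can do so without being told how nonconvex the objective is.

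### 1.2 Main contributions

Suppose that the $p$th derivative is $\nu$-Hölder with constant $L$, where $p+\nu\ge2$, and that the smooth part is $\rho$-weakly convex. The value $\rho=\infty$ imposes no restriction. Put $s=p+\nu-1$ and $a=2s/(3s+1)$, and define
$$N(\Delta,\epsilon)=\frac{\Delta L^{1/s}}{\epsilon^{(s+1)/s}},\qquad \mathcal C(\Delta,\epsilon)=N(\Delta,\epsilon)^{a}\min\Big\{N(\Delta,\epsilon),\ 1+\frac{\rho\Delta}{\epsilon^2}\Big\}^{1-a}.\tag{2}$$

Our main result is that the oracle complexity of finding an $\epsilon$-stationary point is $\Theta(1+\mathcal C(\Delta,\epsilon))$ (Theorems 3.2 and 4.1). For $\nu=1$ there are three regimes.

| Negative curvature | Optimal complexity |
|---|---|
| $\rho\le\epsilon^2/\Delta$ | $\Delta^{\frac{2p}{3p+1}}L^{\frac2{3p+1}}\epsilon^{-\frac{2(p+1)}{3p+1}}$ |
| $\epsilon^2/\Delta\le\rho\le(L\epsilon^{p-1})^{1/p}$ | $\Delta L^{\frac2{3p+1}}\rho^{\frac{p+1}{3p+1}}\epsilon^{-\frac{4(p+1)}{3p+1}}$ |
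| $\rho\ge(L\epsilon^{p-1})^{1/p}$ | $\Delta L^{\frac1p}\epsilon^{-\frac{p+1}p}$ |

The table assumes $N\ge1$. In the penalty example with a feasible starting point, the dependence on $\tau$ drops from $\tau^{1/p}$ to $\tau^{2/(3p+1)}$. The last row shows where the gain must end.

The upper bound is attained by a *convexity-adaptive regularization* method (CAR), which does not know $L$, $\nu$, $\rho$, $\Delta$ or $\epsilon$. It also strengthens the theorems of He et al. under their own hypotheses.

- For convex objectives, the rate improves from $\epsilon^{-1/p}$ to the optimal $\epsilon^{-2/(3p+1)}$ (Theorem 3.1).
- For nonconvex objectives, the polynomial loss in (1) from a wrong initial guess becomes an additive logarithm.
- The second-order guarantee holds for every convex nonsmooth term.

### 1.3 Related works

**High-order methods for convex objectives.** Building on Monteiro and Svaiter (2013), Kovalev and Gasnikov (2022) and Carmon et al. (2022) matched the lower bound of Arjevani et al. (2019). For $p=2$, the method of Carmon et al. adapts to $L$ and $\nu$. Grapiglia and Nesterov (2020) gave universal methods of every order with slower rates. Gradient-norm guarantees are due to Dvurechensky et al. (2024) and Ji and Lan (2025). All of these methods assume convexity. We use the relative error test of Monteiro and Svaiter, the momentum damping of Carmon et al. (2022), and the step-length scaling of ball acceleration (Carmon et al., 2020b).

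**Adaptive methods for nonconvex objectives.** Cartis et al. (2019) obtained the rate $\epsilon^{-(s+1)/s}$ without knowing $\nu$, and Marumo and Takeda (2026) gave parameter-free schemes without acceptance tests. These bounds do not improve when $\rho$ is small.

For $p=1$, the role of $\rho$ is understood. Carmon et al. (2018) accelerated almost convex problems, and Carmon et al. (2017) and Paquette et al. (2018) ran convex methods speculatively on nonconvex ones. Lan et al. (2023) obtained the parameter-free rate $\sqrt{L\rho}\,\Delta\epsilon^{-2}$, and Zhou and Gu (2019) proved related lower bounds. We use the accumulative regularization of Lan et al., which goes back to Allen-Zhu (2018).

If all constants are known, the form of (2) can be anticipated by placing an optimal convex tensor method inside a proximal point loop. To our knowledge, the matching lower bound and the method that attains (2) without these constants are new for $p\ge2$.

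**Lower bounds.** We use the random rotation technique of Woodworth and Srebro (2016) and Carmon et al. (2020a). Our first hard function adds a separable nonconvex term to a convex chain, as Carmon et al. (2021) did for first-order methods. Its convex part is essentially the chain of Dorn (2026). Our second hard function is modeled on Arjevani et al. (2020).

## 2 Preliminaries

We consider
$$\min_x\ F(x)=f(x)+\psi(x),\tag{3}$$
where $f:\mathbb R^n\to\mathbb R$ is $p$ times continuously differentiable and $\psi$ is proper, closed and convex. We assume that a minimizer $x^\star$ exists, and write $\partial F=\nabla f+\partial\psi$ and $\Delta=F(x^0)-F(x^\star)$.

An oracle call returns $f$ and its first $p$ derivatives at one point. As in He et al., regularized Taylor subproblems are assumed to be solvable. They require no further oracle calls.

**Definition 2.1.** A point $x$ is *$\epsilon$-optimal* if $F(x)-F(x^\star)\le\epsilon$. It is *$\epsilon$-stationary* if $\operatorname{dist}(0,\partial F(x))\le\epsilon$.

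**Definition 2.2.** A point $x$ is *$(\epsilon_g,\epsilon_H)$-stationary* if some $\xi\in\partial F(x)$ with $\|\xi\|\le\epsilon_g$ satisfies
$$F(x+h)\ge F(x)+\langle\xi,h\rangle-\tfrac{\epsilon_H}{2}\|h\|^2-o(\|h\|^2)\qquad(h\to0).$$

For $\psi\equiv0$ and $p\ge2$, Definition 2.2 says exactly that $\|\nabla f(x)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2f(x))\ge-\epsilon_H$.

Throughout, $L>0$, $\nu\in[0,1]$ and $\rho\in[0,\infty]$ satisfy $p+\nu\ge2$ and
$$\|\mathrm D^pf(x)-\mathrm D^pf(y)\|\le L\|x-y\|^\nu\quad\forall x,y,\qquad f+\tfrac\rho2\|\cdot\|^2\text{ is convex}.\tag{4}$$
The second condition is void when $\rho=\infty$. Note that $1\le s\le p$ and $1/2\le a<2/3$.

Let $\mathrm T_p(\cdot\,;y)$ be the $p$th-order Taylor polynomial of $f$ at $y$. Taylor's formula gives
$$\|\mathrm D^if(x)-\mathrm D^i\mathrm T_p(x;y)\|\le L\|x-y\|^{s+1-i},\qquad 0\le i\le\min\{p,2\}.\tag{5}$$
We use the convention $0^0=1$. The constants $c$, $C$ and those hidden in $\mathcal O(\cdot)$ depend only on $p$ and $\nu$ unless stated otherwise.

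## 3 Algorithm Design and Convergence Analysis

The method uses one kind of subproblem. Given a center $y$, parameters $\lambda,\delta>0$ and a convex quadratic $Q$, define
$$\Omega(x)=\mathrm T_p(x;y)+Q(x)+\frac\lambda2\|x-y\|^2+\frac{\lambda\|x-y\|^{p+1}}{(p+1)\delta^{p-1}}.$$
The operation $\mathrm{Step}(y,\lambda,\delta,Q)$ returns a *trial point* $w\in\operatorname{argmin}(\Omega+\psi)$, which exists by coercivity. It also returns
$$d=w-y,\qquad \Lambda=\lambda\big(1+(\|d\|/\delta)^{p-1}\big),\qquad \xi=\nabla(f-\Omega)(w),\qquad g=\xi+\nabla Q(w).$$
For $p\ge2$ we set
$$\chi=\min\big\{[-\lambda_{\min}(\nabla^2f(w))]_+,\ [-\lambda_{\min}(\nabla^2(f-\Omega)(w))]_+\big\},$$
and for $p=1$ we set $\chi=0$. A step is *short* if $\|d\|\le\delta$ and *long* otherwise. It is *accurate* if
$$\|g+\Lambda d\|\le\tfrac12\Lambda\|d\|.\tag{6}$$

**Lemma 3.1.** *Every step has the following properties.*

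1. *$\xi\in\partial F(w)$ and $\chi\le\rho$. If $p\ge2$, then $w$ is $(\|\xi\|,\chi)$-stationary.*
2. *$L\|d\|^{s-1}\le(L\delta^{s-1}/\lambda)\Lambda$. In particular, the step is accurate if $2L\delta^{s-1}\le\lambda$.*
3. *A short step has $\Lambda\le2\lambda$. If it is also accurate, then $\|g\|\le3\lambda\|d\|$.*

*Proof.* Optimality of $w$ gives $-\nabla\Omega(w)\in\partial\psi(w)$, so $\xi\in\partial F(w)$. The bound $\chi\le\rho$ follows from (4). Convexity of $\psi$ and minimality of $w$ give, respectively,
$$F(w+h)-F(w)\ge f(w+h)-f(w)-\langle\nabla\Omega(w),h\rangle,$$
$$F(w+h)-F(w)\ge(f-\Omega)(w+h)-(f-\Omega)(w).$$
Expanding the right-hand sides to second order proves part 1.

Part 2 follows from $t^{s-1}\le1+t^{p-1}$ with $t=\|d\|/\delta$, together with (5) and the identity $g+\Lambda d=\nabla f(w)-\nabla\mathrm T_p(w;y)$. Part 3 follows from the definition of $\Lambda$ and (6). ∎

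CAR maintains a point $z$, a target $\eta$ for the subgradient norm, and a radius $r$ that records the outcome of past attempts. With $\beta=1/(p+40)$, every trial point is submitted to two tests:
$$F(w)\le F(z)-\beta\eta r,\tag{D}$$
$$F(w)\le F(z),\qquad\|\xi\|\le3\eta,\qquad\chi\le(p+2)\eta/r.\tag{S}$$
One of these tests can be met in either of two situations. If the Taylor model is reliable at distance $r$, a single step suffices. If $\rho r\le\eta$, an accelerated pass suffices. Doubling and halving $r$ lets the method use whichever situation permits the larger radius.

**Algorithm 1: Convexity-Adaptive Regularization (CAR)**

**Input:** $x^0\in\operatorname{dom}\psi$ and arbitrary $\eta_0,r_0>0$. Set $z=x^0$ and $r=r_0$.

For epochs $k=1,2,\dots$, set $\eta=\eta_k:=2^{-k}\eta_0$ and repeat the following *round*.

1. Compute the *probe* $\mathrm{Step}(z,\eta/r,r,0)$.
2. If this epoch has already had a descent round, run $\mathrm{Pass}(z,\eta,r,K)$ for $K=1,2,4,\dots$ until a pass does not abort.
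3. Lines 1 and 2 are interrupted as soon as a trial point $w$ satisfies (S) or (D). The outcome of the round is as follows.
   - If $w$ satisfies (S), set $x^k=z=w$ and end the epoch.
   - If $w$ satisfies only (D), set $z=w$ and double $r$. This is a *descent round*.
   - If no trial point satisfies either test, halve $r$. This is a *failed round*.

**Algorithm 2: $\mathrm{Pass}(z,\eta,r,K)$, where $K=2^J$**

Set $\lambda=K^2\eta/r$, $\delta=rK^{-3/2}$, $z_0=z$ and $Q_{-1}=0$. For stages $j=0,\dots,J$, do the following.

1. Set $\theta=2^j/K$, $\mu_j=\lambda\theta^2$, $Q_j=Q_{j-1}+\mu_j\|\cdot-z_j\|^2$, $\Phi_j=F+Q_j$ and $x=v=z_j$.
2. Repeat until this stage has made $64/\theta$ short steps:
   - Compute $\mathrm{Step}((1-\theta)x+\theta v,\lambda,\delta,Q_j)$. If it is not accurate, *abort* the pass.
   - Set $v\leftarrow v-g/(\theta\Lambda)$. If $\Phi_j(w)\le\Phi_j(x)$, set $x\leftarrow w$.
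   - If the pass has now made $K$ long steps, end it without aborting.
3. Set $z_{j+1}=x$.

For the analysis, define
$$\ell_k=\Big(\frac{\eta_k}{2(p+1)L}\Big)^{1/s},\qquad k\ge0.$$

**Lemma 3.2.** *In epoch $k$, if $r\le\ell_k$, then the probe satisfies (D) or (S).*

*Proof.* Here $\lambda=\eta/r$ and $\delta=r$, so Lemma 3.1 gives $L\|d\|^{s-1}\le\Lambda/(2(p+1))$, and the step is accurate. The two regularization terms in $\Omega(w)$ sum to at least $\Lambda\|d\|^2/(p+1)$. Since $(\Omega+\psi)(w)\le F(z)$, inequality (5) yields
$$F(w)\le F(z)-\frac{\Lambda\|d\|^2}{2(p+1)}.$$
If the step is long, then $\Lambda\|d\|^2\ge2\eta r$ and (D) holds.

If it is short, then $\|\xi\|=\|g\|\le3\eta$. For $p\ge2$, the Hessian of the regularizer at $w$ has norm at most $(p+1)\lambda$, and that of the Taylor remainder has norm at most $\lambda$. Hence $\chi\le(p+2)\lambda$, and (S) holds. ∎

The next lemma is the core of the upper bound. It does not use the value of $L$.

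**Lemma 3.3.** *If $\rho r\le\eta$, then a pass that does not abort produces a trial point satisfying (D) or (S).*

*Proof.* Suppose that no trial point satisfies either test. Since $\mu_j=4^j\eta/r\ge\rho$, the function $\Phi_j$ is $\mu_j$-strongly convex. Let $u_j$ be its minimizer and put $E_j=\Phi_j(z_j)-\Phi_j(u_j)$. Then $\frac{\mu_j}2\|z_j-u_j\|^2\le E_j$.

*One step.* Consider a step of stage $j$ that takes $(x,v)$ to $(x^+,v^+)$, and put $\gamma=\lambda/\Lambda\in(0,1]$. Fix $u\in\operatorname{dom}\psi$. Since $g\in\partial\Phi_j(w)$,
$$\Phi_j(w)-(1-\theta)\Phi_j(x)-\theta\Phi_j(u)\le\langle g,d\rangle+\theta\langle g,v-u\rangle.$$
Squaring (6) gives $\langle g,d\rangle\le-\|g\|^2/(2\Lambda)-\frac38\Lambda\|d\|^2$. The update of $v$ gives
$$\frac{\mu_j}2\big(\|v-u\|^2-\|v^+-u\|^2\big)=\gamma\Big(\theta\langle g,v-u\rangle-\frac{\|g\|^2}{2\Lambda}\Big).$$
Combining these relations, we obtain
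$$\gamma\big[\Phi_j(w)-(1-\theta)\Phi_j(x)-\theta\Phi_j(u)\big]+\tfrac38\lambda\|d\|^2\le\tfrac{\mu_j}2\big(\|v-u\|^2-\|v^+-u\|^2\big).\tag{7}$$

*One stage.* We have $\Phi_j(x^+)-\Phi_j(x)\le\gamma(\Phi_j(w)-\Phi_j(x))$. Let $\bar x$ be the last value of $x$ in stage $j$. Summing (7) over the steps made in this stage gives
$$\Phi_j(\bar x)+\theta\sum\gamma\big(\Phi_j(x)-\Phi_j(u)\big)+\tfrac38\sum\lambda\|d\|^2\le\Phi_j(z_j)+\tfrac{\mu_j}2\|z_j-u\|^2.\tag{8}$$
For $u=u_j$, the right-hand side is at most $\Phi_j(u_j)+2E_j$. Hence $\sum\lambda\|d\|^2\le\frac{16}3E_j$.

If the stage is completed, its short steps give $\theta\sum\gamma\ge32$. The values $\Phi_j(x)$ are nonincreasing, $\Phi_{j+1}\ge\Phi_j$, and $\Phi_{j+1}(z_{j+1})=\Phi_j(z_{j+1})$. Therefore
$$\Phi_j(z_{j+1})-\Phi_j(u_j)\le E_j/16,\qquad\text{and}\qquad E_{j+1}\le E_j/16\ \text{ if }j<J.\tag{9}$$

*All stages are completed.* If the pass made $K$ long steps, then the sum of $\lambda\|d\|^2$ over the pass would exceed $K\lambda\delta^2=\eta r$. We show that this is impossible.

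Suppose first that the pass ends before stage $0$ is completed. Taking $u=\bar x$ in (8) gives
$$\tfrac38\sum\lambda\|d\|^2\le F(z)-F(\bar x)<\beta\eta r,$$
where the last inequality holds because (D) was never satisfied. The sum is then less than $\eta r$.

If stage $0$ is completed, then (9) gives
$$\tfrac{15}{16}E_0\le\Phi_0(z)-\Phi_0(z_1)\le F(z)-F(z_1)<\beta\eta r.\tag{10}$$
The sum over the whole pass is then at most $\frac{16}3\cdot\frac{16}{15}E_0<7\beta\eta r<\eta r$. Thus all stages are completed, and (10) holds.

*The last stage.* Here $\theta=1$ and $\mu_J=\lambda$. Summing (7) with $u=u_J$ gives
$$\sum\gamma\big(\Phi_J(w)-\Phi_J(u_J)\big)+\tfrac38\sum\lambda\|d\|^2\le E_J.$$
Hence one of the 64 short steps has $\Phi_J(w)\le\Phi_J(z_J)$. By Lemma 3.1, this step also satisfies
$$\|g\|\le3\lambda\|d\|\le5\sqrt{\mu_JE_J}.$$
For every $j\le J$,
$$F(w)\le\Phi_j(w)\le\Phi_J(w)\le\Phi_J(z_J)\le\Phi_j(z_j)\le F(z).$$
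So both $w$ and $z_j$ lie within $\sqrt{2E_j/\mu_j}$ of $u_j$. By (9), $\mu_jE_j\le4^{-j}\mu_0E_0$. Together with (10), this yields
$$\|\xi\|\le\|g\|+\sum_{j=0}^J2\mu_j\|w-z_j\|\le(5+8\sqrt2)\sqrt{\mu_0E_0}\le17\sqrt{16\beta/15}\;\eta\le3\eta.$$
Finally, $\chi\le\rho\le\eta/r$. Thus $w$ satisfies (S), a contradiction. ∎

The cost of a round, in turn, does not depend on $\rho$. This makes it safe to try acceleration on an arbitrary objective.

**Lemma 3.4.** *If a round of epoch $k$ runs a pass, then $r>\ell_k$, and its passes make $\mathcal O((r/\ell_k)^a)$ steps in total.*

*Proof.* The first claim follows from Lemma 3.2. A pass makes at most $128K$ short steps and $K$ long steps. By Lemma 3.1 it cannot abort when $2L\delta^{s-1}\le\lambda$, that is, when $K^{(3s+1)/2}\ge2Lr^s/\eta$. This holds as soon as $K\ge(r/\ell_k)^a$. Summing over the powers of two completes the proof. ∎

**Lemma 3.5.** *Every epoch ends, and $r\ge\min\{r_0,\ell_k/2\}$ throughout epoch $k$. With $\Delta_i=F(x^i)-F(x^\star)$, the first $k$ epochs make*
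$$\mathcal O\Big(\sum_{i=1}^k\mathcal C(\Delta_{i-1},\eta_i)+k+\Big|\log\frac{Lr_0^s}{\eta_0}\Big|\Big)$$
*oracle calls.*

*Proof.* A step makes two calls, at $y$ and at $w$, so it suffices to count steps.

*Descent rounds.* Fix an epoch $i$ and write
$$\ell=\ell_i,\qquad S=\frac{\Delta_{i-1}}{\beta\eta_i},\qquad r_*=\max\{\ell,\eta_i/\rho\}\in[\ell,\infty].$$
By (D), the radii of its descent rounds sum to at most $S$. Let $\mathcal D_i$ be the set of its descent rounds with $r>\ell/2$. We claim that
$$\sum_{\mathcal D_i}(r/\ell)^a=\mathcal O\big(\mathcal C(\Delta_{i-1},\eta_i)\big).\tag{11}$$
We may assume that $\mathcal D_i$ is nonempty, so $S>\ell/2$.

After the first descent round of the epoch, no round with $r\le r_*$ fails, by Lemmas 3.2 and 3.3. Hence the descent rounds with $r\le r_*/2$ have distinct radii. These radii are at most $S$ and differ by powers of two, so they contribute $\mathcal O((S/\ell)^a)$.

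There are at most $2S/r_*$ other descent rounds. By Hölder's inequality they contribute at most $(S/\ell)^a(2S/r_*)^{1-a}$. Since $S/\ell=\mathcal O(N(\Delta_{i-1},\eta_i))$ and
$$1+S/r_*\le3\min\{S/\ell,\ 1+\rho S/\eta_i\},$$
we obtain (11). In particular, $|\mathcal D_i|=\mathcal O(\mathcal C(\Delta_{i-1},\eta_i))$.

*Passes.* Charge each round that runs a pass to the latest earlier descent round of the same epoch. If that descent round has radius $r'$, the rounds charged to it have distinct radii among $2r',r',r'/2,\dots$. These radii exceed $\ell$, so the descent round belongs to $\mathcal D_i$. By Lemma 3.4 its total charge is $\mathcal O((r'/\ell)^a)$. Thus (11) bounds the cost of all passes in the epoch.

*Probes.* It remains to count rounds. By Lemma 3.2, a failed round in epoch $i$ leaves $r>\ell_i/2$. Since $\ell_i$ decreases with $i$, the inequality $r>\ell_i/2$ holds at all times after the first failure. This proves the stated lower bound on $r$.

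It also shows that the descent rounds outside $\bigcup_i\mathcal D_i$ precede the first failure. There are therefore at most $[\log_2(\ell_1/r_0)]_+$ of them. By the lower bound on $r$, the failed rounds in the first $k$ epochs outnumber the descent rounds by at most $[\log_2(2r_0/\ell_k)]_+$. At most $k$ rounds end with (S). Substituting $\ell_k=2^{-k/s}\ell_0$ gives the claimed count. The count is finite, so every epoch ends. ∎

For $0<\epsilon\le\eta_0$, we denote the logarithmic overhead by
$$\mathcal L(\epsilon)=1+\log(\eta_0/\epsilon)+|\log(Lr_0^s/\eta_0)|.$$

**Complexity analysis for the convex case.** In this case the small subgradient found in one epoch bounds the gap at the start of the next.

**Theorem 3.1.** *Suppose that (4) holds with $\rho=0$, and that $\{x:F(x)\le F(x^0)\}$ has diameter at most $R$. For $0<\epsilon\le\eta_0R$, Algorithm 1 finds an $\epsilon$-optimal point within*
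$$\mathcal O\Big(\Big(\frac{LR^{s+1}}{\epsilon}\Big)^{\frac2{3s+1}}+N(\Delta,\eta_0)^a+\mathcal L(\epsilon/R)\Big)$$
*oracle calls. The middle term does not depend on $\epsilon$, and it can be dropped if $\eta_0\ge\operatorname{dist}(0,\partial F(x^0))$.*

*Proof.* By convexity and (S), $\Delta_i\le3\eta_iR$ for $i\ge1$. Since $\rho=0$, we have $\mathcal C\le N^a$. The first term of the sum in Lemma 3.5 is therefore $\mathcal O(N(\Delta,\eta_0)^a)$. For $i\ge2$,
$$\mathcal C(\Delta_{i-1},\eta_i)\le N(6\eta_iR,\eta_i)^a=\mathcal O\big((LR^s/\eta_i)^{2/(3s+1)}\big).$$
Summing this geometric series up to the first $k$ with $3\eta_kR\le\epsilon$ gives the bound. If $\eta_0\ge\operatorname{dist}(0,\partial F(x^0))$, then $\Delta\le\eta_0R$, and the displayed estimate also holds for $i=1$. ∎

For $\nu=1$, the leading term matches the lower bound of Arjevani et al. (2019). As in Theorem 3.1 of He et al., $R$ is a sublevel diameter. Their accelerated bound uses $\|x^0-x^\star\|$ instead.

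**Complexity analysis for the nonconvex case.** We now allow any $\rho\in[0,\infty]$ and make no boundedness assumption.

**Theorem 3.2.** *Suppose that (4) holds, and let $0<\epsilon_g\le\eta_0$.*

1. *Algorithm 1 finds an $\epsilon_g$-stationary point within*
$$\mathcal O\big(\mathcal C(\Delta,\epsilon_g)+\mathcal L(\epsilon_g)\big)$$
*oracle calls. If $p\ge2$, this point is $(\epsilon_g,\epsilon_H)$-stationary for every $\epsilon_H\ge\rho$.*
2. *Let $s>1$ and $0<\epsilon_H\le Lr_0^{s-1}$, and put $\bar\epsilon=\min\{\epsilon_g,(\epsilon_H^s/L)^{1/(s-1)}\}$. Algorithm 1 finds an $(\epsilon_g,\epsilon_H)$-stationary point within $\mathcal O(N(\Delta,\bar\epsilon)+\mathcal L(\bar\epsilon))$ oracle calls, where*
$$N(\Delta,\bar\epsilon)=\Delta\max\Big\{L^{\frac1s}\epsilon_g^{-\frac{s+1}s},\ L^{\frac2{s-1}}\epsilon_H^{-\frac{s+1}{s-1}}\Big\}.\tag{12}$$

*Proof.* For $t\ge1$, definition (2) gives
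$$t^a\,\mathcal C(\Delta,\eta)\le\mathcal C(\Delta,\eta/t)\le t^2\,\mathcal C(\Delta,\eta).$$
Since $\Delta_i\le\Delta$, Lemma 3.5 shows that $x^k$ is computed within $\mathcal O(\mathcal C(\Delta,\eta_k)+\mathcal L(\eta_k))$ calls. Taking the first $k$ with $3\eta_k\le\epsilon_g$ and applying Lemma 3.1 proves part 1.

For part 2, test (S) and the lower bound on $r$ show that the value of $\chi$ at $x^k$ satisfies
$$\chi\le(p+2)\max\Big\{\frac{\eta_k}{r_0},\ 2\big(2(p+1)L\eta_k^{s-1}\big)^{1/s}\Big\}.$$
The assumption on $\epsilon_H$ implies $\bar\epsilon\le\epsilon_Hr_0$. Hence $\chi\le\epsilon_H$ and $3\eta_k\le\epsilon_g$ once $\eta_k\le c\bar\epsilon$, for a sufficiently small $c$. Take the first such $k$ and use $\mathcal C\le N$. ∎

**Remark 3.1.** The upper limits on $\epsilon_g$ and $\epsilon_H$ can be met by taking $\eta_0$ and $r_0$ large, which affects only the logarithmic term. Global minimization of the subproblems is not essential either. The proofs only use that $w$ is a local minimizer and that, in a probe, its model value is at most $F(z)$.

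## 4 Matching Lower Bounds

In this section $\psi\equiv0$ and $x^0=0$. Let $\mathcal F$ be the class of $C^\infty$ functions, in all dimensions, that satisfy (4), attain their minimum, and have $f(0)-\min f\le\Delta$.

A method may know all parameters, and it receives derivatives of every order. Each query is a measurable function of a random seed and the previous replies. The output counts as a query.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $p$ and $\nu$, such that the following hold for all $\Delta,L,\epsilon_g,\epsilon_H>0$ and $\rho\in[0,\infty]$.*

1. *Any method that finds an $\epsilon_g$-stationary point of every $f\in\mathcal F$ with probability at least $1/2$ needs at least $c\,\mathcal C(\Delta,\epsilon_g)$ queries.*
2. *If $s>1$ and $\rho\ge C\epsilon_H$, then any method that finds an $(\epsilon_g,\epsilon_H)$-stationary point in the same sense needs at least $c$ times the quantity (12).*

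Thus part 1 of Theorem 3.2 is optimal for every $\rho$, up to its additive term. That term equals $1$ when $\eta_0=\epsilon_g$ and $r_0=(\epsilon_g/L)^{1/s}$. For $s>1$, the second-order complexity is determined as well, except in the constant-factor window $\epsilon_H<\rho<C\epsilon_H$.

We call $h:\mathbb R^T\to\mathbb R$ a *chain* if there is $\sigma\in(0,1)$ such that, for each $t$,
$$|z_i|<\sigma\ \text{ for all }i\ge t\quad\Longrightarrow\quad h(z)=h(z_1,\dots,z_t,0,\dots,0).$$

Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Fix also a smooth function $\zeta:\mathbb R\to[0,2]$ that equals $2$ on $(-\infty,-1]\cup[1,3]$ and $0$ on $[-\frac12,\frac12]\cup[4,\infty)$. Put $\Psi(t)=\int_0^t\phi$ and $\Upsilon(t)=\int_t^\infty\zeta$.

For integers $K,m\ge1$, let $T=mK$. Set $\iota=0$ if $m=1$ and $\iota=1$ otherwise. Define
$$h(z)=\sum_{i=1}^T\big[\Psi(K(z_{i-1}-z_i))+\iota\Upsilon(z_i)\big],\qquad z_0=4.\tag{13}$$
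This is a nonnegative chain with $\sigma=1/(2K)$. It satisfies
$$h(0)\le12T,\quad\|\nabla h\|\le(K+2)\sqrt T,\quad\nabla^2h\succeq-C\iota I,\quad\|\mathrm D^jh\|\le CK^j\ \ (2\le j\le p+1).\tag{14}$$
The Hessian bound uses the convexity of $\Psi$. The last bound uses $\sum_i|e_{i-1}-e_i|^j\le2^j$ for unit vectors $e$, with $e_0=0$.

**Lemma 4.1.** *If $z_T<1$ and $0\le\kappa\le1/30$, then the function (13) satisfies $\|\nabla h(z)+\kappa z\|\ge\sqrt K/5$.*

*Proof.* Put $q_i=K\phi(K(z_{i-1}-z_i))\in[0,K]$ and $q_{T+1}=0$. For an interval of indices $\mathcal I=\{i,\dots,j\}$,
$$\sum_{l\in\mathcal I}\partial_lh(z)=q_{j+1}-q_i-\iota\sum_{l\in\mathcal I}\zeta(z_l).\tag{15}$$
We find an interval with $|\mathcal I|\le5K$ on which $z_l\le3$ and for which (15) is at most $-K$. Call $i$ *steep* if $z_{i-1}-z_i\ge2/K$. A steep index has $q_i=K$.

Suppose $\iota=0$. Then $T=K$ and $z_0-z_T>3$, so a steep index exists. Let $i$ be the last one. Then $z_l\le z_T+2<3$ for $l\ge i$, and $\mathcal I=\{i,\dots,T\}$ works.

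Suppose $\iota=1$. Let $i_0\ge0$ be the last index with $z_{i_0}>3$. There are three cases.

- No index after $i_0$ is steep. Since $z_T<1$, we have $i_0+K<T$, and $z_l\in[1,3]$ on $\mathcal I=\{i_0+1,\dots,i_0+K\}$. So (15) is at most $K-2K$.
- Some $i>i_0$ is steep, and $q_{j+1}=0$ for some $j$ with $i\le j<i+5K$. Then $\mathcal I=\{i,\dots,j\}$ works.
- Some $i>i_0$ is steep, and there is no such $j$. Then $i+5K\le T$, and each of the next $5K$ differences exceeds $1/K$. Hence $z_l\le-1$ on $\mathcal I=\{i+4K,\dots,i+5K-1\}$, and (15) is again at most $K-2K$.

In every case,
$$\sum_{l\in\mathcal I}(\partial_lh(z)+\kappa z_l)\le-K+15\kappa K\le-K/2.$$
The Cauchy–Schwarz inequality now gives $\|\nabla h(z)+\kappa z\|\ge K/(2\sqrt{5K})\ge\sqrt K/5$. ∎

The next lemma hides a chain in high dimension. It handles unbounded queries without adding negative curvature.

**Lemma 4.2.** *Let $h\ge0$ be a smooth chain on $\mathbb R^T$ with $\|\nabla h\|\le G$, $\nabla^2h\succeq-\varrho I$ and $\|\mathrm D^jh\|\le M_j$ for $2\le j\le p+1$, where $G>0$ and $\varrho\ge0$. For every method there is a smooth coercive function $\tilde f\ge0$ with*
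$$\tilde f(0)=h(0),\qquad\nabla^2\tilde f\succeq-\varrho I,\qquad\|\mathrm D^j\tilde f\|\le M_j+1\ \ (2\le j\le p+1),$$
*for which the following holds with probability greater than $1/2$. Each of the first $T$ queries $x$ satisfies either $\|\nabla\tilde f(x)\|\ge G$, or*
$$\|\nabla\tilde f(x)\|\ge\tfrac12\|\nabla h(z)+\kappa z\|\quad\text{and}\quad\lambda_{\min}(\nabla^2\tilde f(x))\le\tfrac12\min\{0,\lambda_{\min}(\nabla^2h(z))\}+\tfrac1{30}\tag{16}$$
*for some $z$ with $|z_T|<1$ and some $\kappa\in[0,1/30]$.*

*Proof.* Let $U\in\mathbb R^{n\times T}$, $n>T$, have orthonormal columns $u_1,\dots,u_T$. For a large number $B$, put
$$A(x)=h(U^\top x),\qquad V(x)=3G\|x\|-A(x),\qquad f_U=A+B\,\Psi(V/B),\qquad\tau=\phi(V/B).$$

*Regularity.* We have $f_U=A$ on the ball $\|x\|\le B/(3G)$, so $f_U$ is smooth. Since $V(x)\ge2G\|x\|-h(0)$, we have $\tau=1$ when $\|x\|>R_0:=(2B+h(0))/(2G)$. In that region $f_U(x)$ equals $3G\|x\|$ plus a constant independent of $U$.

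The convexity of $\Psi$ and of the norm gives $\nabla^2f_U\succeq(1-\tau)\nabla^2A\succeq-\varrho I$. For $\|x\|\ge B/(3G)$, the $j$th derivative of the norm is $\mathcal O(B^{1-j})$. The chain rule therefore gives
$$\mathrm D^jf_U=(1-\tau)\mathrm D^jA+\mathcal O(1/B),\qquad2\le j\le p+1.$$
In these two estimates the constants depend on $G$, $p$ and the $M_j$, but not on $n$ or $U$. Fix $B\ge270G^2$ so large that the last error term has norm at most $1/30$.

*The two alternatives.* The gradient is
$$\nabla f_U(x)=(1-\tau)\nabla A(x)+3G\tau\,x/\|x\|.$$
If $\tau\ge1/2$, its norm is at least $G$. If $\tau<1/2$, put $z=U^\top x$. Then $U^\top\nabla f_U(x)=(1-\tau)(\nabla h(z)+\kappa z)$ with $0\le\kappa\le9G^2/B\le1/30$, and (16) holds. In this case also $\|x\|\le R_0$. It remains to ensure $|z_T|<1$ at such queries.

*Hiding the chain.* Draw $U$ uniformly and fix the seed. Let $U_t$ be $U$ with the columns after the $t$th replaced by zero. Simulate the method by answering its $t$th query $x_t$ with the derivatives of $f_{U_t}$. Then $x_t$ depends only on $u_1,\dots,u_{t-1}$.

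Given these vectors, each $u_i$ with $i\ge t$ is uniform on the unit sphere of their orthogonal complement. By Markov's inequality,
$$\Pr\big(\|x_t\|\le R_0,\ |\langle u_i,x_t\rangle|\ge\sigma\big)\le\frac{R_0^2}{\sigma^2(n-T)}.$$
For large $n$, with probability greater than $1/2$, none of these at most $T^2$ events occurs. Then $f_U=f_{U_t}$ near $x_t$ for every $t\le T$, so the simulated and actual runs agree. Moreover, every query of norm at most $R_0$ has $|z_T|<\sigma$. Averaging over the seed and then fixing a suitable $U$ completes the proof. ∎

*Proof of Theorem 4.1.* A method for a fixed rescaling of $\tilde f$ induces a method for $\tilde f$, so Lemma 4.2 applies after rescaling.

*Part 1.* Write $\epsilon=\epsilon_g$, $N=N(\Delta,\epsilon)$ and $W=\rho\Delta/\epsilon^2$. Apply Lemma 4.2 to (13) with $G=(K+2)\sqrt T$. By Lemma 4.1, with probability greater than $1/2$, the first $T$ queries all have $\|\nabla\tilde f\|\ge\sqrt K/10$.

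For $p\ge2$, (14) gives
$$\|\mathrm D^p\tilde f(x)-\mathrm D^p\tilde f(y)\|\le C\min\{K^p,\ K^{p+1}\|x-y\|\}\le CK^{s+1}\|x-y\|^\nu.$$
For $p=\nu=1$, the final bound follows directly from (14). Set
$$r=\frac{\Delta}{240m\epsilon},\qquad f(x)=\frac{20\epsilon r}{K}\,\tilde f\Big(\frac{\sqrt K\,x}{r}\Big).$$
The gradient bound becomes $2\epsilon$, and $f(0)-\min f\le240m\epsilon r=\Delta$. The Hölder constant of $\mathrm D^pf$ is at most $C\epsilon r^{-s}K^{(3s+1)/2}$, and $\nabla^2f\succeq-(C\iota\epsilon/r)I$. Consequently there is $c_1\in(0,1]$ such that $f\in\mathcal F$ whenever
$$K\le(c_1N/m)^a\qquad\text{and}\qquad\big(m=1\ \text{ or }\ m\le c_1W\big).$$

If $c_1N<1$, then $\mathcal C(\Delta,\epsilon)\le1/c_1$, and the trivial bound of one query suffices. Otherwise choose
$$m=\max\{1,\lfloor c_1\min\{N,W\}\rfloor\},\qquad K=\lfloor(c_1N/m)^a\rfloor\ge1.$$
Then $m\ge\frac{c_1}4\min\{N,1+W\}$, and
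$$T=mK\ge\tfrac12(c_1N)^am^{1-a}\ge c\,\mathcal C(\Delta,\epsilon).$$

*Part 2.* Suppose the first term attains the maximum in (12). Then $\rho\ge\epsilon_H\ge(L\epsilon_g^{s-1})^{1/s}$, so $W\ge N$, and part 1 gives the claim. It remains to prove a lower bound of the order of the second term.

Fix a smooth function $\omega:\mathbb R\to[0,2]$ that vanishes on $[-\frac12,\frac12]$, is convex on $[-1,1]$, is at least $1$ for $|t|\ge1$, and is constant for $|t|\ge2$. Define
$$h(z)=4T+\sum_{i=1}^T\omega(z_{i-1})(\cos z_i-1),\qquad z_0=1.$$
This is a chain with $0\le h\le4T$ and a bounded gradient. Each summand involves only two consecutive coordinates, so $\|\mathrm D^jh\|\le C$ for $2\le j\le p+1$.

If $|z_T|<1$, let $i-1$ be the last index with $|z_{i-1}|\ge1$. Then
$$\partial_{ii}h(z)=-\omega(z_{i-1})\cos z_i+\omega''(z_i)(\cos z_{i+1}-1)\le-\cos1<-\tfrac12,$$
where the second term is absent if $i=T$.

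Apply Lemma 4.2 and set
$$f(x)=5\epsilon_Hb^2\,\tilde f(x/b),\qquad b=(C_1\epsilon_H/L)^{1/(s-1)},\qquad T=\lfloor\Delta/(20\epsilon_Hb^2)\rfloor.$$
For a sufficiently large constant $C_1$ and $\rho\ge C\epsilon_H$, we have $f\in\mathcal F$. The gradient bound $G$ in Lemma 4.2 may be taken arbitrarily large, so choose it with $5\epsilon_HbG>\epsilon_g$.

With probability greater than $1/2$, each of the first $T$ queries then has $\|\nabla f\|>\epsilon_g$ or $\lambda_{\min}(\nabla^2f)<-\epsilon_H$. The method therefore needs at least
$$T+1\ge c\,\Delta L^{2/(s-1)}\epsilon_H^{-(s+1)/(s-1)}$$
queries. This is also true, trivially, when $T=0$. ∎

## 5 Conclusion

We determined the high-order complexity of finding stationary points for every amount of negative curvature, from convex to unrestricted. One method attains this complexity without knowing the smoothness, the Hölder exponent or the curvature bound. It also attains the optimal convex rate and finds second-order stationary points of composite objectives.

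The results concern oracle complexity. We have not optimized the constants or tested the method numerically. The range $p+\nu<2$ and the arithmetic cost of the subproblems are left for future work.
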